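\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The $\ell_1$ Error of KNN Density Estimation\\ for Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $\ell_1$ error of a $k$ nearest neighbor (kNN) density estimator without any assumption on the density. The estimator counts the samples in the kNN ball shrunk by a fixed factor. If $d\geq 3$ and this factor is small enough, then for every density $f$ on $\R^d$, the expected error with $N$ samples and the best $k$ is of order
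$$\inf_g\left\{\norm{f-g}_1+J(g)^{\frac{d}{d+4}}N^{-\frac{2}{d+4}}\right\},\qquad J(g)=\int g^{-2/d}|\Delta g|.$$
The constants in the upper and lower bounds do not depend on $f$ or $N$. This gives a necessary and sufficient condition for the rate $N^{-2/(d+4)}$, which holds for all multivariate $t$ distributions, however heavy their tails. We also show that a single Sobolev bound on a power of $f$ allows uniformly consistent estimation if and only if it is scale invariant. On these classes the kNN estimator is uniformly consistent and the kernel estimator is not. For smoothness of order one or two, one endpoint excepted, the kNN estimator is minimax optimal. In dimensions one and two, it is never faster than $N^{-1/3}$.
\end{abstract}
\begin{IEEEkeywords}
Density estimation, KNN, heavy tails, Sobolev inequality, strong converse inequality
\end{IEEEkeywords}

\section{Introduction}

The kernel method and the $k$ nearest neighbor (kNN) method are two basic ways to estimate a probability density function (pdf) from i.i.d.\ samples. The first smooths the data at one scale. The second \cite{lq,my} takes the distance to the $k$-th nearest sample as its scale, so it smooths more where samples are scarce. This ought to help for distributions with heavy tails, or with components of very different widths. Whether it does help has been debated for a long time.

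The $\ell_1$ error is a natural criterion for this question, since it is defined for every pdf and does not change when the data are rescaled. For the kernel method there is an $\ell_1$ theory that needs no assumption on the pdf. On the line, it identifies the densities at which a nonnegative kernel attains the rate $N^{-2/5}$, and shows that no density allows a faster rate \cite{dp,dg}. For the kNN method, most results are pointwise or uniform \cite{my,mr,bd}. The expansion in \cite{mr} shows that the bias is large in the tails, whereas the asymptotic $\ell_2$ calculations in \cite{ts} suggest that the method becomes competitive in higher dimensions. A variant that attaches the bandwidths to the samples is $\ell_1$ consistent for every pdf \cite{d85}.

Rates under $\ell_1$ were obtained by Zhao and Lai \cite{zl}, whose work is our starting point. They consider two classes. In the first, the pdf is Lipschitz and bounded away from zero on a set of finite surface area. In the second, its first two derivatives decay with the pdf, and $\text{P}(f(\X)<t)\lesssim t^\beta$. For the second class they prove a minimax lower bound $N^{-\min\{\beta,2/(d+4)\}}$, and show that a truncated kNN estimator improves on the worst case rate of the kernel method if $\beta<1/2$. The journal version \cite{zl2} obtains optimal rates by letting $k$ vary with the location, again under a tail assumption. Such assumptions are standard, because on $\R^d$ the usual smoothness classes do not allow uniformly consistent estimation in $\ell_1$ \cite{jl,gl}. These results do not say at which densities the kNN method is accurate, or whether it needs a tail assumption at all.

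This paper answers both questions for $d\geq 3$. We use one global $k$, and count the samples in the kNN ball shrunk by a fixed factor $\kappa$. No truncation radius is needed.

In the first part, the pdf is arbitrary. We bound the expected $\ell_1$ error from above, and for small $\kappa$ we prove a lower bound of the same order at every individual pdf. Both bounds are governed by the functional $J(f)=\int f^{-2/d}|\Delta f|$. The rate $N^{-2/(d+4)}$ is attained exactly when $J$, suitably extended to nonsmooth densities, is finite, and no pdf gives a faster rate. For the multivariate Cauchy distribution, for example, the rate is $N^{-2/(d+4)}$, while no bound based on its tail exponent $\beta$ alone can be better than $N^{-1/(d+1)}$. If $d\leq 2$, we show instead that the error is at least of order $N^{-1/3}$ for every pdf.

In the second part, we consider classes defined by one smoothness constraint $\norm{\nabla^s f^\theta}_p\leq L$ and nothing else. Uniformly consistent estimation turns out to be possible if and only if $\theta=1/p-s/d$. Whenever it is possible, the kNN method achieves it and the kernel method does not.

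Several tools come from earlier work. Applying the critical Sobolev inequality on sets of equal mass goes back to Rozenblum's eigenvalue bound \cite{roz}. For ball averages with a constant radius, the equivalence of the approximation error with a $K$-functional of the Laplacian is known \cite{di,dr}. Our lower bound is a nonlinear counterpart of that result, in which the radius varies and is determined by the function being averaged. We also use Stone's cone argument \cite{stone}.

Section~\ref{sec:est} defines the estimator and the functional $J$. Section~\ref{sec:all} treats an arbitrary pdf, and Section~\ref{sec:minimax} gives the minimax results. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{KNN Density Estimator}\label{sec:est}

Let $\X_1,\ldots,\X_N$ be i.i.d.\ with pdf $f$ and distribution $P$ on $\R^d$. We write $B(\x,t)$ for a closed Euclidean ball, $V$ for volume, $v_d=V(B(\0,1))$, and $n(\x,t)$ for the number of samples in $B(\x,t)$. For $3\leq k\leq N$, let $\rho(\x)$ be the distance from $\x$ to its $k$-th nearest sample. The original estimator of \cite{lq} is
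\begin{equation}
\hat f^\circ_k(\x)=\frac{k-1}{NV(B(\x,\rho(\x)))}.\label{eq:orig}
\end{equation}
It decays like $\norm{\x}^{-d}$, so it is not integrable. We fix $\kappa\in(0,1/2]$ and use
\begin{equation}
\hat f_k(\x)=\frac{n(\x,\kappa\rho(\x))}{NV(B(\x,\kappa\rho(\x)))}.\label{eq:est}
\end{equation}
This is the kNN estimator of Moore and Yackel \cite{my} with the uniform kernel on $B(\0,\kappa)$. Far from the samples the smaller ball is empty. Since $\rho$ is $1$-Lipschitz, Lemma~\ref{lem:avg} in Appendix~\ref{app:pre} gives $3^{-d}\leq\int\hat f_k\leq 3^d$ almost surely.

The notation $a\lesssim b$ means $a\leq Cb$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$ hold. Outside Section~\ref{sec:ex}, these constants depend only on $d$ and $\kappa$, and on the indices $s,p$ where they appear. They never depend on $f$, $k$ or $N$.

Where $f$ is smooth and positive, $\rho(\x)$ is of order $(k/(Nf(\x)))^{1/d}$, and the bias is of order $(k/N)^{2/d}f^{-2/d}\Delta f$ \cite{mr}. This expansion fails in the tails, but it suggests the right functional. Let $d\geq 3$, and let $\mathcal G$ be the set of nonnegative, integrable, twice continuously differentiable functions on $\R^d$. For $g\in\mathcal G$, define
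\begin{equation}
J(g)=\int_{\{g>0\}} g^{-2/d}(\x)|\Delta g(\x)|d\x.
\end{equation}
$J$ is unchanged if $g$ is replaced by $t^{-d}g((\cdot-\mathbf a)/t)$. Since $\Delta g=0$ almost everywhere on $\{g=0\}$, we also have
\begin{equation}
J(cg)=c^{1-2/d}J(g),\qquad J(g_1+g_2)\leq J(g_1)+J(g_2).\label{eq:sub}
\end{equation}
For an arbitrary pdf $f$ and $u>0$, define
\begin{align}
\omega(f,u)&=\inf_{g\in\mathcal G}\left\{\norm{f-g}_1+u^{2/d}J(g)\right\},\\
J^*(f)&=\lim_{\epsilon\to 0}\inf\left\{J(g): g\in\mathcal G,\ \norm{f-g}_1\leq\epsilon\right\}.
\end{align}
The function $\omega(f,\cdot)$ is concave, nondecreasing and at most $1$, and $\omega(f,u)\leq u^{2/d}J^*(f)$.

\section{The $\ell_1$ Error for an Arbitrary Distribution}\label{sec:all}

In this section, nothing is assumed about the support, the tails, the boundedness or the smoothness of $f$.

\subsection{Upper bound}

Let $I(f)$ be the total variation of the distributional gradient of $f^{1-1/d}$. It equals $\int\lVert\nabla f^{1-1/d}\rVert$ for smooth $f$, and it can be finite when $f$ has jumps.

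\begin{thm}\label{thm:upper}
Let $\kappa\in(0,1/2]$ and $3\leq k\leq N$. If $d\geq 3$, then for every pdf $f$,
\begin{equation}
\E\norm{\hat f_k-f}_1\lesssim k^{-\frac12}+\omega\left(f,\frac kN\right)\leq k^{-\frac12}+\left(\frac kN\right)^{\frac2d}J^*(f).\label{eq:upper}
\end{equation}
If $d\geq 2$, then for every pdf $f$,
\begin{equation}
\E\norm{\hat f_k-f}_1\lesssim k^{-\frac12}+\left(\frac kN\right)^{\frac1d}I(f).\label{eq:upper1}
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

A pdf that is Lipschitz and bounded away from zero on a bounded support of finite surface area has $I(f)<\infty$. Hence \eqref{eq:upper1} gives the rate of \cite[Theorem 1]{zl} on a much larger class.

The main point of the proof is that the critical Sobolev inequality on a ball has a constant that does not depend on the radius. KNN balls have very different radii but nearly equal masses, so the same local estimate applies to all of them.

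The role of the dimension can be seen from \eqref{eq:sub}. A power law tail is a sum of rescaled shells whose masses $m_j$ decrease geometrically. Their total contribution to $J$ is of order at most $\sum_j m_j^{1-2/d}$. This series converges for every tail index if $d\geq 3$, and for none if $d\leq 2$.

\subsection{Lower bound}

The next theorem shows that the first inequality in \eqref{eq:upper} is sharp at each individual pdf.

\begin{thm}\label{thm:lower}
For every $d\geq 1$ there is $\kappa_0=\kappa_0(d)\in(0,1/8]$ with the following property. For each $\kappa\leq\kappa_0$ there is an integer $k_0=k_0(d,\kappa)\geq 3$ such that, for every pdf $f$ and all $k_0\leq k\leq N$,
\begin{equation}
\E\norm{\hat f_k-f}_1\gtrsim
\begin{cases}
k^{-\frac12}+\omega\left(f,\frac kN\right) & \text{if } d\geq 3,\\[2pt]
k^{-\frac12}+\frac kN & \text{if } d=1,2.
\end{cases}
\end{equation}
\end{thm}
\begin{proof}
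The proof is given in Appendix~\ref{app:lower}.
\end{proof}

Such a bound requires ruling out accidental cancellation of the bias, for a function $f$ that is only known to be integrable. We do this in three steps. First, a small bias forces $f$ to be close to a harmonic function on most small balls. Second, the set on which the shrunken ball holds much less than its share of the mass then has small probability. Third, smoothing $f$ and cutting it off on that set gives a function $g$ with small $J(g)$.

If $d\leq 2$, Theorem~\ref{thm:lower} shows that the error is at least of order $N^{-1/3}$ for every pdf. On the line, the estimator is therefore slower than the kernel method even for the Gaussian distribution. The truncated estimator of \cite{zl} avoids this barrier because it switches to a fixed radius where the pdf is low.

\subsection{The best choice of $k$}

Define
\begin{equation}
R_N(f)=\min_{k_0\leq k\leq N}\E\norm{\hat f_k-f}_1,\qquad
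\Psi_N(f)=\inf_{g\in\mathcal G}\left\{\norm{f-g}_1+J(g)^{\frac d{d+4}}N^{-\frac2{d+4}}\right\}.
\end{equation}

\begin{thm}\label{thm:best}
Let $d\geq 3$, $\kappa\leq\kappa_0$ and $N\geq k_0$. The following statements hold for every pdf $f$.

(a) $R_N(f)\asymp\Psi_N(f)\gtrsim N^{-\frac2{d+4}}$.

(b) With infinite values allowed,
\begin{equation}
\sup_N N^{\frac2{d+4}}R_N(f)\asymp\liminf_{N\to\infty}N^{\frac2{d+4}}R_N(f)\asymp J^*(f)^{\frac d{d+4}}.
\end{equation}
If $f$ is twice continuously differentiable, then $J^*(f)\asymp J(f)$.

(c) There is a rule, not depending on $f$, that selects $k$ by sample splitting and returns a pdf $\tilde f$ with $\E\lVert\tilde f-f\rVert_1\lesssim\Psi_N(f)$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:best}.
\end{proof}

Thus the estimator attains the rate $N^{-2/(d+4)}$ if and only if $J^*(f)<\infty$. Parts (a) and (b) are the kNN counterparts of the results in \cite{dp,dg} for the kernel method. There, the constant contains the factor $\int\sqrt f$, which is infinite for heavy tails. No such factor appears here. The upper bounds in Theorem~\ref{thm:best}, including (c), hold for every $\kappa\leq 1/2$.

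The analysis also describes the original estimator \eqref{eq:orig}. Although its $\ell_1$ error is infinite, its relative error at a random point obeys the same upper bound.

\begin{prop}\label{prop:orig}
Let $d\geq 3$ and $3\leq k\leq N$, and let $\X\sim f$ be independent of the samples. For every pdf $f$,
\begin{equation}
\E\min\left\{\left|\frac{\hat f^\circ_k(\X)}{f(\X)}-1\right|,1\right\}\lesssim k^{-\frac12}+\omega\left(f,\frac kN\right).
\end{equation}
\end{prop}
\begin{proof}
The proof is given at the end of Appendix~\ref{app:best}.
\end{proof}

\section{Minimax Rates without Tail Assumptions}\label{sec:minimax}

We now ask when smoothness alone is enough for estimation in $\ell_1$. For an integer $s\geq 1$, $1\leq p<\infty$ and $\theta>0$, let $\Sigma(s,p,\theta,L)$ be the set of pdfs such that $f^\theta$ has weak derivatives up to order $s$ and
\begin{equation}
\norm{\nabla^s f^\theta}_p\leq L.
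\end{equation}
The choice $\theta=1$ gives the usual Sobolev constraint. A smaller $\theta$ makes the derivatives of $f$ decay with $f$, in the spirit of \cite{zl}, but only in an integrated sense. For $d\geq 3$, we also define $\Sigma_J(L)=\{f: J^*(f)\leq L\}$.

\begin{thm}\label{thm:minimax}
Let $\kappa\in(0,1/2]$ and $N\geq 3$, and write $\Sigma=\Sigma(s,p,\theta,L)$.

(a) If $\theta\neq 1/p-s/d$, then $\inf_{\hat f}\sup_{f\in\Sigma}\E\lVert\hat f-f\rVert_1\geq 1$ for all $L>0$.

(b) If $\theta=1/p-s/d$, then $\sup_{f\in\Sigma}\E\lVert\hat f_k-f\rVert_1\to 0$ whenever $k\to\infty$ and $k/N\to 0$.

(c) Let $\theta=1/p-s/d$, and suppose that $s=1$, or that $s=2$ and $p>1$. For all $L\geq L_0(d,s,p)$,
\begin{equation}
\inf_{\hat f}\sup_{f\in\Sigma}\E\norm{\hat f-f}_1\asymp\min_k\sup_{f\in\Sigma}\E\norm{\hat f_k-f}_1\asymp\min\left\{1,L^{\frac d{d+2s}}N^{-\frac s{d+2s}}\right\}.\label{eq:minimax}
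\end{equation}
The same holds for $\Sigma=\Sigma_J(L)$, with $s=2$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:minimax}.
\end{proof}

In case (a), no method is better than the estimate $\hat f=0$. The remaining classes are exactly those that are invariant under rescaling of the data. They contain mixtures of components with arbitrary locations and widths. Nevertheless, \eqref{eq:minimax} is the classical rate for smooth densities on a cube, without a logarithmic factor.

On the same classes, the kernel method has no convergence rate at all.

\begin{prop}\label{prop:kde}
Let $\hat f_{K,h}(\x)=(Nh^d)^{-1}\sum_iK((\X_i-\x)/h)$, in which $K$ is bounded and supported on $B(\0,1)$. For every sequence $\epsilon_N\to 0$, there is a bounded and infinitely differentiable pdf $f$ such that, for all sufficiently large $N$ and all values of the samples,
\begin{equation}
\inf_{h>0}\norm{\hat f_{K,h}-f}_1\geq\epsilon_N.
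\end{equation}
This pdf satisfies $\lVert\nabla^sf^\theta\rVert_p\lesssim 1$ whenever $\theta=1/p-s/d>0$, and $J(f)\lesssim 1$ if $d\geq 3$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:kde}.
\end{proof}

The comparison in \cite{zl} gives a polynomial gap between two worst case rates. Proposition~\ref{prop:kde} gives a single pdf at which the kNN method has the rate $N^{-2/(d+4)}$ and the kernel method is as slow as we wish. This remains true for kernels of any order, and for bandwidths that depend on both $f$ and the samples.

\section{Examples}\label{sec:ex}

We illustrate the criterion $J^*(f)<\infty$ by direct calculation. Here $d\geq 3$, and the constants may depend on the parameters of the distribution unless stated otherwise.

\emph{Heavy tails.} Let $f(\x)\propto(1+\norm{\x}^2)^{-(d+\alpha)/2}$ with $\alpha>0$. For large $\norm{\x}$, we have $f^{-2/d}|\Delta f|\lesssim\norm{\x}^{-d-\alpha(1-2/d)}$. Hence $J(f)<\infty$, and the kNN rate is $N^{-2/(d+4)}$ for every $\alpha$. The tail exponent of this pdf is $\beta=\alpha/(d+\alpha)$. A kernel estimator as in Proposition~\ref{prop:kde}, with any deterministic bandwidth, has expected error $\gtrsim N^{-\beta}$ at this pdf. Indeed, a large $h$ gives an error bounded away from zero, and for bounded $h$ the estimate vanishes with probability at least $1/2$ at each $\x$ with $\norm{\x}\geq CN^{1/(d+\alpha)}$.

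\emph{Unbounded densities.} Let $f(\x)\propto\norm{\x}^{\alpha-d}e^{-\norm{\x}^2}$ with $0<\alpha<d$. Replacing $\norm{\x}^2$ by $\norm{\x}^2+\epsilon$ in the first factor and letting $\epsilon\to0$ shows that $J^*(f)<\infty$. The pole does not affect the rate.

\emph{Mixtures.} By \eqref{eq:sub}, a mixture of $m$ spherical Gaussian distributions has $J(f)\lesssim m^{2/d}$. The error is thus $\lesssim(m/N)^{2/(d+4)}$, uniformly over $m$ and over all weights, means and variances.

\emph{Cases in which the rate is lost.} For the product of $d$ univariate Cauchy densities, $\Delta f/f$ is bounded, and it is bounded away from zero on the far part of a tube around each axis. Hence $J(f)<\infty$ if and only if $d\geq 5$. For $f(\x)\propto x_1^2e^{-\norm{\x}^2}$, the integrand of $J$ behaves like $|x_1|^{-4/d}$ near $x_1=0$, so $J(f)=\infty$ if $d=3,4$. The kernel method attains $N^{-2/(d+4)}$ at this last pdf. Neither method is therefore better at every pdf.

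\section{Conclusion}\label{sec:conc}

We have characterized the $\ell_1$ error of the kNN estimator \eqref{eq:est} in dimensions $d\geq 3$, with two main conclusions.

First, the error at any pdf is determined, up to constants, by how well the pdf can be approximated by functions with small $J$. The weight of the tail by itself does not limit the rate.

Second, whenever a single Sobolev bound on a power of the pdf allows uniformly consistent estimation, the kNN method achieves it with one global $k$, and no choice of a global bandwidth does.

Two questions remain open. Our lower bounds at individual densities need $\kappa\leq\kappa_0(d)$, with a constant $\kappa_0$ that is not explicit, and we do not know whether they extend to all $\kappa\leq 1/2$. For $d\leq 2$, we have proved the barrier $N^{-1/3}$ but not a matching formula for every pdf.

\appendices

\section{Preliminary Lemmas}\label{app:pre}

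For $u\in(0,1)$, let $r_u(\x)=\min\{t:P(B(\x,t))\geq u\}$. This function is positive and $1$-Lipschitz, and $P(B(\x,r_u(\x)))=u$. Let $A_tg(\x)$ be the average of $g$ over $B(\x,t)$, and define
\begin{equation}
T_ug(\x)=A_{\kappa r_u(\x)}g(\x),\qquad \pi_u(\x)=\frac{P(B(\x,\kappa r_u(\x)))}{u},\qquad D(u)=\norm{T_uf-f}_1.
\end{equation}
The radius in $T_u$ is always computed from $f$. We drop the index $u$ when it is fixed. The total variation of a measure $\nu$ is $\norm{\nu}$, and we identify an integrable function with the measure that it defines.

\begin{lem}\label{lem:avg}
Let $h>0$ be $\lambda$-Lipschitz with $\lambda<1$. Let $W\geq 0$ be integrable, radial, nonincreasing in the radius, and zero outside $B(\0,1)$. For every $\y$,
\begin{equation}
\left(\frac{1-\lambda}{1+\lambda}\right)^d\int W\leq\int\frac1{h^d(\x)}W\left(\frac{\y-\x}{h(\x)}\right)d\x\leq\left(\frac{1+\lambda}{1-\lambda}\right)^d\int W.
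\end{equation}
In particular, $\norm{T_ug}_1\leq 3^d\norm{g}_1$.
\end{lem}
\begin{proof}
Let $h_\pm=h(\y)/(1\mp\lambda)$. If $\norm{\x-\y}\leq h(\x)$, then $h_-\leq h(\x)\leq h_+$. Moreover, $\norm{\x-\y}\leq h_-$ implies $\norm{\x-\y}\leq h(\x)$. The integrand therefore lies between $h_+^{-d}W((\y-\x)/h_-)$ and $h_-^{-d}W((\y-\x)/h_+)$.
\end{proof}

The next lemma is Stone's argument \cite{stone}.

\begin{lem}\label{lem:stone}
For every finite measure $\nu\geq0$, we have $\int\nu(B(\x,r_u(\x)))P(d\x)\lesssim u\norm{\nu}$.
\end{lem}
\begin{proof}
By Fubini's theorem, it suffices to show that $S=\{\x:\norm{\x-\y}\leq r_u(\x)\}$ has $P(S)\lesssim u$ for each $\y$. Cover $\R^d$ with finitely many cones of vertex $\y$ and half angle $\pi/6$. If $\x,\x'\in S$ lie in one cone and $\norm{\x'-\y}\leq\norm{\x-\y}$, then $\norm{\x'-\x}\leq\norm{\x-\y}\leq r_u(\x)$. The set of such $\x'$ thus has probability at most $u$. Taking the supremum over $\x$, the part of $S$ in each cone has probability at most $u$.
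\end{proof}

\begin{lem}\label{lem:red}
Let $U\sim\mathrm{Beta}(k,N-k+1)$, and let $Y_u(\x)$ be binomial with parameters $k-1$ and $\pi_u(\x)$. Then
\begin{equation}
\E\norm{\hat f_k-f}_1=\E Q(U),\qquad Q(u)=\int\E\left|\frac{Y_u(\x)}{Nv_d(\kappa r_u(\x))^d}-f(\x)\right|d\x.
\end{equation}
The fraction in $Q(u)$ has mean $z_uT_uf(\x)$, in which $z_u=(k-1)/(Nu)$. Moreover, $\E z_U=1$ and $\E|z_U-1|\lesssim k^{-1/2}$.
\end{lem}
\begin{proof}
Fix $\x$. The variables $U_i=P(B(\x,\norm{\X_i-\x}))$ are i.i.d.\ uniform, and $\norm{\X_i-\x}=r_{U_i}(\x)$ almost surely. Their $k$-th order statistic has the law of $U$. Given that it equals $u$, we have $\rho(\x)=r_u(\x)$, and the $k-1$ smaller values are distributed as i.i.d.\ uniform variables on $(0,u)$. A sample is counted in \eqref{eq:est} exactly when $U_i\leq u\pi_u(\x)$, and $\pi_u(\x)<1$. Since the law of $U$ does not depend on $\x$, Fubini's theorem gives the formula. The last claims follow from $\E U^{-1}=N/(k-1)$ and $\E U^{-2}=N(N-1)/((k-1)(k-2))$.
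\end{proof}

Finally, for a bounded radial pdf $W$ supported on $B(\0,1)$, let
\begin{equation}
G_W(\z)=\mathbf 1(\norm{\z}\leq 1)\int_{\norm{\z}}^1\frac{1-\int_{B(\0,t)}W}{dv_dt^{d-1}}dt.\label{eq:G}
\end{equation}
This function is nonnegative, integrable and nonincreasing in the radius. It satisfies $\Delta G_W=W-\delta$ in the sense of distributions, in which $\delta$ is the unit mass at $\0$. Let $W_0$ be the uniform pdf on $B(\0,1)$, and write $G_0=G_{W_0}$. For twice continuously differentiable $g$,
\begin{equation}
A_tg(\x)-g(\x)=t^2\int G_0(\z)\Delta g(\x+t\z)d\z.\label{eq:green}
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the Sobolev--Poincar\'e inequality \cite{eg}. If $1\leq p<d$, $B$ is a ball and $w_B$ is the average of $w$ on $B$, then
\begin{equation}
\norm{w-w_B}_{L^{dp/(d-p)}(B)}\leq C(d,p)\norm{\nabla w}_{L^p(B)}.\label{eq:sp}
\end{equation}
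For $p=1$ this also holds for functions of bounded variation.

\begin{lem}\label{lem:energy}
Let $d\geq 3$, $g\in\mathcal G$, $J(g)<\infty$ and $w=g^{(d-2)/(2d)}$. Then $w$ has a weak gradient, and
$\norm{g}_1^{1-2/d}\lesssim\norm{\nabla w}_2^2\lesssim J(g)$.
\end{lem}
\begin{proof}
Let $a=1-2/d$ and $\Phi=(g+\epsilon)^a-\epsilon^a$, so that $0\leq\Phi\leq g^a$ and
$$\Delta\Phi=a(g+\epsilon)^{a-1}\Delta g-a(1-a)(g+\epsilon)^{a-2}\norm{\nabla g}^2.$$
Let $0\leq\chi\leq 1$ be smooth, compactly supported and equal to $1$ on $B(\0,1)$, and let $\chi_R=\chi(\cdot/R)$. By H\"older's inequality,
\begin{equation}
\left|\int\chi_R\Delta\Phi\right|\leq\int g^a|\Delta\chi_R|\leq\norm{\Delta\chi}_{d/2}\left(\int_{\norm{\x}\geq R}g\right)^a\to 0\quad\text{as }R\to\infty.\label{eq:cut}
\end{equation}
Hence $(1-a)\int(g+\epsilon)^{a-2}\norm{\nabla g}^2\leq J(g)$, that is, $\lVert\nabla(g+\epsilon)^{a/2}\rVert_2^2\lesssim J(g)$. Letting $\epsilon\to 0$ proves the second inequality. The first follows from \eqref{eq:sp} on $B=B(\0,R)$ and Fatou's lemma, since $w_B\to 0$ as $R\to\infty$.
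\end{proof}

Let $c_0=(\kappa/3)^d/2$ and $M(u)=\int_{\{\pi_u<c_0\}}T_uf$. The next lemma reduces the bounds on $D(u)$ and $M(u)$ to two local estimates.

\begin{lem}\label{lem:local}
Fix $u$, and let $\nu\geq0$ be a finite measure. Suppose that for every ball $B$, of radius $t$, with $P(B)\leq u$ and $\nu(B)\leq u$, there are a twice continuously differentiable function $g_B$ and a constant $c_B$ such that
\begin{equation}
\int_B\left(|f-g_B|+t^2|\Delta g_B|\right)\lesssim\nu(B),\qquad\int_B|f-c_B|\lesssim\sqrt{u\nu(B)}.\label{eq:local}
\end{equation}
Then $D(u)+M(u)\lesssim\norm{\nu}$.
\end{lem}
\begin{proof}
\textbf{Bound of $D(u)$.} If $P(B)\leq u<\nu(B)$, the first estimate in \eqref{eq:local} still holds, with $g_B=0$. Given $\x_0$, let $B=B(\x_0,3r(\x_0)/4)$ and $B'=B(\x_0,r(\x_0)/8)$. For $\x\in B'$, we have $B(\x,\kappa r(\x))\subset B$ and
$$|Tf-f|\leq T|f-g_B|+|f-g_B|+|Tg_B-g_B|.$$
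Use \eqref{eq:green} for the last term, and integrate using Lemma~\ref{lem:avg} with $W_0$ and $G_0$. This gives $\int_{B'}|Tf-f|\lesssim\nu(B)$. Multiply by $r^{-d}(\x_0)$ and integrate over $\x_0$. By Lemma~\ref{lem:avg}, the left side becomes $\gtrsim D(u)$ and the right side becomes $\lesssim\norm{\nu}$.

\textbf{Bound of $M(u)$.} Call $\y$ good if $B=B(\y,r(\y))$ has $\nu(B)\leq\eta u$. For a sufficiently small constant $\eta$, the second estimate in \eqref{eq:local} and $P(B)=u$ then imply
$$P(S)\geq u\left(V(S)/V(B)-c_0\right)\quad\text{for every measurable }S\subset B.$$
Suppose that $B(\x,\kappa r(\x))$ contains a good point $\y$. The ball $S$ with center $(\x+\y)/2$ and radius $\kappa r(\x)/2$ lies in both $B(\x,\kappa r(\x))$ and $B$, and its radius is at least $\kappa r(\y)/3$. Hence $\pi(\x)\geq c_0$. On $\{\pi<c_0\}$, the average $Tf$ therefore involves no good points. Lemmas~\ref{lem:avg} and~\ref{lem:stone} give $M(u)\leq 3^dP(\{\y\text{ is not good}\})\lesssim\norm{\nu}$.
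\end{proof}

\textbf{Second order estimate.} Let $d\geq 3$ and $q=2d/(d-2)$. Take $g\in\mathcal G$ with $J(g)<\infty$, let $w=g^{1/q}$, and set
$$\nu=|f-g|+u^{2/d}\left(g^{-2/d}|\Delta g|\mathbf 1(g>0)+\norm{\nabla w}^2\right).$$
By Lemma~\ref{lem:energy}, $\norm{\nu}\lesssim\norm{f-g}_1+u^{2/d}J(g)$. Let $B$ be as in Lemma~\ref{lem:local}. Then $\int_Bg\leq 2u$, so $w_B^q\leq 2u/V(B)$, and \eqref{eq:sp} gives
\begin{equation}
\int_B|w-w_B|^q\lesssim\left(u^{-2/d}\nu(B)\right)^{q/2}=u\left(\frac{\nu(B)}u\right)^{q/2}\leq\nu(B).\label{eq:osc}
\end{equation}
By H\"older's inequality,
\begin{equation}
\int_B|w^q-w_B^q|\lesssim u^{1-1/q}\norm{w-w_B}_{L^q(B)}.\label{eq:holder}
\end{equation}
By \eqref{eq:osc}, the right side is $\lesssim\sqrt{u\nu(B)}$. This proves the second estimate in \eqref{eq:local}, with $c_B=w_B^q$.

For the first estimate we flatten the peaks of $g$. Let $\phi$ be smooth, concave and nondecreasing, with $\phi(v)=v$ for $v\leq 1$, and constant for $v\geq 2$. Put $\lambda=2^{q+1}u/V(B)$ and $g_B=\lambda\phi(g/\lambda)$. Where $g>\lambda$, we have $w>2w_B$. Hence $0\leq g-g_B\leq 2^q|w-w_B|^q$, and \eqref{eq:osc} gives $\int_B|f-g_B|\lesssim\nu(B)$. Moreover,
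$$|\Delta g_B|\lesssim|\Delta g|\mathbf 1(g\leq 2\lambda)+\lambda^{-1}\norm{\nabla g}^2\mathbf 1(\lambda\leq g\leq 2\lambda).$$
Since $\norm{\nabla w}^2=q^{-2}g^{-1-2/d}\norm{\nabla g}^2$ on $\{g>0\}$ and $t^2\lambda^{2/d}\lesssim u^{2/d}$, we get $t^2|\Delta g_B|\lesssim\nu$ almost everywhere. Lemma~\ref{lem:local} and the infimum over $g$ yield
\begin{equation}
D(u)+M(u)\lesssim\omega(f,u).\label{eq:jackson}
\end{equation}

\textbf{First order estimate.} Let $d\geq 2$, $q=d/(d-1)$ and $w=f^{1/q}$, with $I(f)<\infty$. Let $\nu$ be $u^{1/d}$ times the total variation measure of $\nabla w$. If $P(B)\leq u$, then \eqref{eq:holder} holds for this $w$ and $q$, and \eqref{eq:sp} with $p=1$ gives $\int_B|f-w_B^q|\lesssim\nu(B)$. Thus \eqref{eq:local} holds with $g_B=c_B=w_B^q$, and
\begin{equation}
D(u)+M(u)\lesssim u^{1/d}I(f).\label{eq:jackson1}
\end{equation}

\textbf{Random error.} A binomial variable with mean $m$ has mean absolute deviation at most $\min\{2m,\sqrt m\}$. Use the first bound on $\{\pi_u<c_0\}$ and the second elsewhere. Then
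$$Q(u)\leq D(u)+3^d|z_u-1|+z_u\left(2M(u)+\frac{3^d}{\sqrt{(k-1)c_0}}\right).$$
Since $M(u)\leq 3^d$, Lemma~\ref{lem:red} gives $\E Q(U)\lesssim k^{-1/2}+\E[D(U)+M(U)]$. The right sides of \eqref{eq:jackson} and \eqref{eq:jackson1} are concave and nondecreasing in $u$, and $\E U\leq k/N$. Jensen's inequality proves \eqref{eq:upper} and \eqref{eq:upper1}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $d\geq 1$, and $W$ is a fixed smooth radial pdf supported on $B(\0,1)$.

\subsection{A small bias implies closeness to harmonic functions}

For a ball $B$, let $H(B)$ be the infimum of $\int_B|f-v|$ over all $v$ that are harmonic in the interior of $B$. It is monotone in $B$. Harmonic polynomials give the same infimum, so $H$ is a measurable function of the center and the radius.

\begin{lem}\label{lem:harm}
There is $\kappa_0(d)\in(0,1/8]$ such that, for every integrable $f$ and every positive $\kappa_0$-Lipschitz function $h$, the function $\mathcal H(\x)=h^{-d}(\x)H(B(\x,4h(\x)))$ satisfies
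\begin{equation}
\int\mathcal H(\x)d\x\leq C(d)\int|A_{h(\x)}f(\x)-f(\x)|d\x.
\end{equation}
\end{lem}
\begin{proof}
In this proof, $C$ depends only on $d$. Write $e(\x)=|A_{h(\x)}f(\x)-f(\x)|$.

\textbf{Step 1: two test operators.} Let $\Gamma_1=G_W$, $\Gamma_2=W$ and $\Lambda_i=\Delta\Gamma_i$, so that $\Lambda_1=W-\delta$ and $\Lambda_2=\Delta W$. Put $\Omega=|\Lambda_1\star f|+|\Lambda_2\star f|$, in which $\star$ is convolution. Then
\begin{equation}
H(B(\0,4))\leq C\int_{B(\0,4)}\Omega,\qquad\int_{B(\y,1)}\Omega\leq CH(B(\y,2)).\label{eq:HO}
\end{equation}
For the first bound, let $v$ be the convolution of $(\Lambda_2\star f)\mathbf 1_{B(\0,4)}$ with the fundamental solution of $\Delta$. Then $W\star f-v$ is harmonic in $B(\0,4)$, and $\int_{B(\0,4)}|v|\leq C\int_{B(\0,4)}|\Lambda_2\star f|$ because the fundamental solution is locally integrable. The second bound holds because both operators annihilate harmonic functions.

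\textbf{Step 2: constant radius.} Let $\gamma=G_0-\Delta G_0=\delta+G_0-W_0$. Its Fourier transform is $(1+\norm{\boldsymbol\xi}^2)\widehat G_0(\boldsymbol\xi)$. It never vanishes, since $\widehat G_0(\0)>0$ and $\widehat G_0(\boldsymbol\xi)=(1-\widehat W_0(\boldsymbol\xi))/\norm{\boldsymbol\xi}^2>0$ for $\boldsymbol\xi\neq\0$. Wiener's lemma \cite{rudin} states that a measure of the form $\delta$ plus an integrable function, with nonvanishing Fourier transform, has a convolution inverse of the same form.

Fix $\epsilon\in(0,1/4]$. Let $\gamma'$ be the restriction of the inverse of $\gamma$ to a ball centered at $\0$, so large that $\sigma=\delta-\gamma'\star\gamma$ has $\norm{\sigma}\leq\epsilon$. Note that $\sigma$ has compact support and $\norm{\gamma'}\leq C$. From $\Lambda_i\star\gamma=(\Gamma_i-\Lambda_i)\star\Delta G_0$, we obtain
$$\Lambda_i=\gamma'\star(\Gamma_i-\Lambda_i)\star(W_0-\delta)+\sigma\star\Lambda_i.$$
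With $\mu=\sum_i|\gamma'\star(\Gamma_i-\Lambda_i)|$, it follows that
\begin{equation}
\Omega\leq\mu\star|A_1f-f|+|\sigma|\star\Omega.\label{eq:wiener}
\end{equation}
Here $\norm{\mu}\leq C$, and $\mu$ and $\sigma$ are radial and supported on $B(\0,R-7)$ for some $R=R(\epsilon)\geq 8$. Set $\kappa_0=\epsilon/R$.

\textbf{Step 3: variable radius.} Suppose that $h(\0)=1$, so that $|h-1|\leq\epsilon$ on $B(\0,R)$. For $|t-1|\leq\epsilon$, the kernel of $A_t-A_1$ is bounded in absolute value by $C\epsilon\mathbf 1(\norm{\z}\leq 1)+C\mathbf 1(|\norm{\z}-1|\leq\epsilon)$. This bound does not depend on $t$, and its integral is at most $C\epsilon$. Also, $A_t-A_1$ annihilates harmonic functions. Hence, for $\norm{\y}\leq R-1$,
\begin{equation}
\int_{B(\y,1)}|A_1f-f|\leq\int_{B(\y,1)}e+C\epsilon H(B(\y,3)).\label{eq:freeze}
\end{equation}
For these $\y$, we also have $H(B(\y,3))\leq C\mathcal H(\y)$, since $3\leq 4h(\y)\leq 5$.

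Integrate \eqref{eq:wiener} against $\mathbf 1_{B(\0,5)}\star\mathbf 1_{B(\0,1)}$, which equals $v_d$ on $B(\0,4)$, and apply \eqref{eq:HO} and \eqref{eq:freeze}. We get $\mathcal H(\0)\leq\int ae+\int b\mathcal H$, in which
$$a=C\mu\star\mathbf 1_{B(\0,5)}\star\mathbf 1_{B(\0,1)},\qquad b=C(\epsilon\mu+|\sigma|)\star\mathbf 1_{B(\0,5)}.$$
These functions are supported on $B(\0,R)$, with $\int a\leq C$ and $\int b\leq C\epsilon$. After a translation and a dilation, which preserve the Lipschitz constant of the radius, the inequality reads
$$\mathcal H(\x)\leq\int a(\z)e(\x+h(\x)\z)d\z+\int b(\z)\mathcal H(\x+h(\x)\z)d\z\quad\text{for every }\x.$$
For $\norm{\z}\leq R$, the map $\x\mapsto\x+h(\x)\z$ has a $(4/3)$-Lipschitz inverse. Integration over $\x$ therefore gives $\int\mathcal H\leq C\int e+C\epsilon\int\mathcal H$. By Lemma~\ref{lem:avg} applied to $4h$, we have $\int\mathcal H\leq C\norm{f}_1<\infty$. It remains to choose $\epsilon$ with $C\epsilon\leq 1/2$.
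\end{proof}

\subsection{A smooth approximation}

From now on $\kappa\leq\kappa_0$, $u$ is fixed, $h=\kappa r$, and $F(\x)=A_{r(\x)}f(\x)=u/(v_dr^d(\x))$.

Choose a maximal family of disjoint balls $B(\x_j,h_j/5)$, in which $h_j=h(\x_j)$. The balls $B(\x_j,h_j/2)$ cover $\R^d$. The balls $B_j=B(\x_j,h_j)$ have bounded overlap, and two of them that meet have radii within a factor $9/7$. Take a smooth partition of unity $\chi_j\geq0$, supported on $B_j$, with $\norm{\nabla^i\chi_j}\lesssim h_j^{-i}$ for $i\leq 2$. With $W_j=h_j^{-d}W(\cdot/h_j)$, $j\geq1$, define
\begin{equation}
g=\sum_j\chi_j\,(W_j\star f),\qquad\nu=|f-g|+r^2|\Delta g|,\qquad\tau(\x)=\frac{\nu(B(\x,r(\x)))}u.
\end{equation}
The function $g$ is smooth and nonnegative. Near $\x$, it only involves the values of $f$ in $B(\x,r(\x))$, which has mass $u$. Hence
\begin{equation}
\norm{\nabla^ig}\lesssim Fr^{-i},\qquad i=0,1,2.\label{eq:der}
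\end{equation}

\begin{lem}\label{lem:smooth}
We have $\norm{\nu}+\int\tau\,dP\lesssim D(u)$. Moreover, for some constant $C_1$ and every $\x$,
\begin{equation}
|Tf(\x)-F(\x)|+|g(\x)-F(\x)|\leq C_1\tau(\x)F(\x).\label{eq:hardy}
\end{equation}
\end{lem}
\begin{proof}
If $v$ is harmonic in $B(\x_j,3h_j)$, then $g-v=\sum_i\chi_i\,W_i\star(f-v)$ on $B_j$. Hence $\nu(B_j)\lesssim H(B(\x_j,3h_j))$. For $\y\in B(\x_j,h_j/5)$, the ball $B(\y,4h(\y))$ contains $B(\x_j,3h_j)$. Summing over $j$ and using Lemma~\ref{lem:harm}, we get $\norm{\nu}\lesssim\int\mathcal H\lesssim D(u)$. Lemma~\ref{lem:stone} then bounds $\int\tau\,dP$.

Now fix $\x$ and write $t=r(\x)$. Both $Tf(\x)$ and $g(\x)$ have the form $\int\widetilde W(\z)f(\x+t\z)d\z$, for a radial pdf $\widetilde W\lesssim 1$ supported on $B(\0,1/2)$. In $G_{\widetilde W}-G_0$, the singularities at the origin cancel: by \eqref{eq:G}, its radial derivative at radius $v$ is $O(v)$ for $v\leq 1/2$, and $O(1-v)$ for $1/2\leq v\leq 1$. Since $r$ is $1$-Lipschitz, it follows that for $\norm{\z}\leq 1$,
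$$t^2|G_{\widetilde W}(\z)-G_0(\z)|\lesssim t^2(1-\norm{\z})^2\leq r^2(\x+t\z).$$
Since $\Delta(G_{\widetilde W}-G_0)=\widetilde W-W_0$, we obtain
$$\left|\int(\widetilde W-W_0)(\z)g(\x+t\z)d\z\right|\lesssim t^{-d}\int_{B(\x,t)}r^2|\Delta g|.$$
Replacing $g$ by $f$ on the left changes it by $\lesssim t^{-d}\int_{B(\x,t)}|f-g|$. This proves \eqref{eq:hardy}.
\end{proof}

Let $S=\{\x:C_1\tau(\x)\leq 1/2\}$. Since $\pi=\kappa^dTf/F$, Lemma~\ref{lem:smooth} gives
\begin{equation}
P(S^c)\lesssim D(u),\qquad\text{and on }S:\quad g\geq\frac F2,\quad\frac{\kappa^d}2\leq\pi\leq\frac{3\kappa^d}2.\label{eq:S}
\end{equation}

\subsection{Lower bound of the bias}

As $\norm{\x}\to\infty$, we have $r(\x)\leq\norm{\x}+r(\0)$ and thus $\pi(\x)\to 0$. Some point therefore lies outside $S$, which forces $\norm{\nu}\gtrsim u$. In every dimension, we conclude that
\begin{equation}
D(u)\gtrsim u.\label{eq:Du}
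\end{equation}

Now let $d\geq 3$. The smooth function $\tilde r=\sum_j\chi_jr(\x_j)$ satisfies $r/2\leq\tilde r\leq 2r$ and $\norm{\nabla^i\tilde r}\lesssim r^{1-i}$ for $i\leq 2$. Put $\vartheta=2^{d+1}v_d\tilde r^dg/u$. Then $\vartheta\asymp g/F$ and $\vartheta\geq 1$ on $S$, and \eqref{eq:der} gives $\norm{\nabla^i\vartheta}\lesssim r^{-i}$. Let $0\leq\zeta\leq 1$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
$$g^*=\zeta(\vartheta)^6g\in\mathcal G.$$
We bound the integrand of $J(g^*)$ in two cases.

Case 1: $\vartheta>1/2$. Then $g^*=g\gtrsim F$ in a neighborhood of the point, so $u^{2/d}(g^*)^{-2/d}|\Delta g^*|\lesssim r^2|\Delta g|$.

Case 2: $\vartheta\leq 1/2$ and $g^*>0$. The point lies in $S^c$, and $g\asymp F$ there. By \eqref{eq:der}, $|\Delta g^*|\lesssim\zeta(\vartheta)^4gr^{-2}$. Since $d\geq 3$,
$$u^{2/d}(g^*)^{-2/d}|\Delta g^*|\lesssim\zeta(\vartheta)^{4-12/d}g\leq g.$$

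In addition, $|g-g^*|\leq g\mathbf 1_{S^c}$ and $\int_{S^c}g\leq P(S^c)+\norm{\nu}$. Therefore
\begin{equation}
\omega(f,u)\leq\norm{f-g^*}_1+u^{2/d}J(g^*)\lesssim\norm{\nu}+P(S^c)\lesssim D(u).\label{eq:conv}
\end{equation}

\subsection{Lower bound of the expected error}

Write $\mathcal R=\E Q(U)$. By Jensen's inequality, $Q(u)\geq D(u)-3^d|z_u-1|$, so
\begin{equation}
\E D(U)\leq\mathcal R+Ck^{-1/2}.\label{eq:ED}
\end{equation}
On $S$, the parameter $\pi_u$ is bounded away from $0$ and $1$. Hence $Y=Y_u(\x)$ has variance $\asymp k$ and fourth central moment $\lesssim k^2$. By H\"older's inequality, for every real $y$,
$$\E|Y-y|\geq\tfrac12\E|Y-\E Y|\gtrsim\sqrt k\geq k^{-1/2}\E Y.$$
By \eqref{eq:S}, $\int_ST_uf\geq P(S)-D(u)\geq 1-CD(u)$. Thus $Q(u)\geq ck^{-1/2}z_u(1-CD(u))$ for a constant $c>0$. Take expectations, and use $D\leq 1+3^d$, Lemma~\ref{lem:red} and \eqref{eq:ED}:
$$\mathcal R\geq ck^{-1/2}\left(1-C\mathcal R-C'k^{-1/2}\right).$$
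If $k_0$ is sufficiently large, this implies $\mathcal R\gtrsim k^{-1/2}$. By \eqref{eq:ED}, we then also have $\mathcal R\gtrsim\E D(U)$.

By Markov's inequality, $z_U\leq 2$ with probability at least $1/2$, and in that case $U\geq k/(4N)$. By concavity, $\omega(f,k/(4N))\geq\omega(f,k/N)/4$. The theorem now follows from \eqref{eq:conv} if $d\geq 3$, and from \eqref{eq:Du} if $d\leq 2$.

\section{Proofs of Theorem~\ref{thm:best} and Proposition~\ref{prop:orig}}\label{app:best}

\textbf{Part (a).} For $g\in\mathcal G$, let $\epsilon_g=J(g)^{d/(d+4)}N^{-2/(d+4)}$. This is a weighted geometric mean of $k^{-1/2}$ and $(k/N)^{2/d}J(g)$, so it is at most their sum. Theorem~\ref{thm:lower} thus gives $R_N(f)\gtrsim\Psi_N(f)$. If $\norm{f-g}_1<1/2$, then $J(g)\gtrsim 1$ by Lemma~\ref{lem:energy}. Hence $\Psi_N(f)\gtrsim N^{-2/(d+4)}$.

It remains to show that $R_N(f)\lesssim\norm{f-g}_1+\epsilon_g$. Since the error never exceeds $1+3^d$, we may assume that $\norm{f-g}_1<1/2$ and $\epsilon_g<k_0^{-1/2}$. Then $\epsilon_g\gtrsim N^{-1/2}$, and the claim follows from Theorem~\ref{thm:upper} with $k=\min\{N,\lceil\epsilon_g^{-2}\rceil\}$.

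\textbf{Part (b).} As $N\to\infty$, the quantity
$$N^{\frac2{d+4}}\Psi_N(f)=\inf_{g\in\mathcal G}\left\{N^{\frac2{d+4}}\norm{f-g}_1+J(g)^{\frac d{d+4}}\right\}$$
increases to $J^*(f)^{d/(d+4)}$. With (a), this proves the first claim.

If $f\in\mathcal G$, then $J^*(f)\leq J(f)$. At every point where $f>0$, we have $v_dr_u^df/u\to 1$ as $u\to 0$. By \eqref{eq:green}, $u^{-2/d}|T_uf-f|$ converges there to a positive constant times $f^{-2/d}|\Delta f|$. Fatou's lemma and \eqref{eq:jackson} give $J(f)\lesssim\liminf_{u\to0}u^{-2/d}D(u)\lesssim J^*(f)$.

\textbf{Part (c).} We may assume that $N\geq 16$. From the first $\lfloor N/2\rfloor$ samples, compute $\hat f_k$ for all powers of two $4\leq k\leq N/2$. Divide each estimate by its integral, which at most doubles its $\ell_1$ error. As in (a), one of these candidates has expected error $\lesssim\Psi_N(f)$.

Given $m\geq2$ candidate pdfs $f_i$ and $n$ independent samples, the minimum distance rule selects one whose expected error is at most $3\min_i\norm{f_i-f}_1+C\sqrt{\ln m/n}$ \cite[Chapter 6]{dl}. Apply it with the remaining samples. The additional term is $\lesssim\sqrt{\ln\ln N/N}\lesssim N^{-2/(d+4)}\lesssim\Psi_N(f)$.

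\textbf{Proposition~\ref{prop:orig}.} Use the notation of Appendix~\ref{app:lower} with $\kappa=\kappa_0$. On $S$, \eqref{eq:hardy} gives $F\leq 2Tf$, and then
$$|F-f|\leq|Tf-f|+2C_1\tau\,Tf\leq 2|Tf-f|+2C_1\tau f.$$
By Lemma~\ref{lem:smooth}, \eqref{eq:S} and \eqref{eq:jackson}, $\int\min\{|F-f|,f\}\lesssim D(u)\lesssim\omega(f,u)$. Conditionally on $P(B(\x,\rho(\x)))=u$, we have $\hat f^\circ_k(\x)=z_uF(\x)$. Moreover,
$$\min\{|z_uF-f|,f\}\leq\min\{|F-f|,f\}+2|z_u-1|f.$$
Integrate over $\x$, and average over $u$ as in Lemma~\ref{lem:red}, using the concavity of $\omega(f,\cdot)$.

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Let $f_0$ be the pdf proportional to $\exp(-1/(1-\norm{\x}^2))$ on the open unit ball. All its positive powers are infinitely differentiable, and $J(f_0)<\infty$ if $d\geq 3$.

\textbf{Part (a).} Take $m>N$ pairs of balls of radius $t$, all disjoint. From each pair, choose one ball uniformly and independently, and put on it a rescaled copy of $f_0$ with mass $1/m$. The resulting pdf satisfies
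$$\norm{\nabla^sf^\theta}_p=m^{1/p-\theta}\,t^{d/p-s-d\theta}\norm{\nabla^sf_0^\theta}_p.$$
The exponent of $t$ is not zero, so we can choose $t$ such that $f\in\Sigma$. At least $m-N$ pairs contain no sample. For each such pair, the two choices remain equally likely given the samples, and they differ by $2/m$ in $\ell_1$. The Bayes risk is therefore at least $1-N/m$. Let $m\to\infty$.

\textbf{Part (b).} Here $sp<d$, so $d\geq 2$. Let $v=f^\theta$, so that $\norm{v}_{1/\theta}=1$, and let $1/p_1=\theta+1/d$. The Sobolev inequality for intermediate derivatives \cite{nir} gives $\norm{\nabla v}_{p_1}\lesssim\norm{\nabla^sv}_p\leq L$. We have $f^{1-1/d}=v^a$ with $a=(1-1/d)/\theta\geq 1$, and $v^{a-1}=f^{1-1/p_1}$. By H\"older's inequality,
\begin{equation}
I(f)=a\int f^{1-1/p_1}\norm{\nabla v}\leq a\norm{\nabla v}_{p_1}\lesssim L.\label{eq:IL}
\end{equation}
The claim follows from \eqref{eq:upper1}.

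\textbf{Part (c), upper bound.} Let $s=2$ and $p>1$. We show that $J^*(f)\lesssim L$. Let $v$ be the convolution of $f^\theta$ with a Gaussian pdf, and let $g=v^{1/\theta}$. Then $g$ is smooth and positive, $\int g\leq 1$ and $\norm{\Delta v}_p\lesssim L$. Moreover, $g\to f$ in $\ell_1$ as the variance tends to zero. With $b=(1-1/p)/\theta>0$, we have $g^{1-2/d}=v^{b+1}$ and
$$g^{-2/d}|\Delta g|\lesssim v^b|\Delta v|+v^{b-1}\norm{\nabla v}^2,\qquad\frac{\Delta v^{b+1}}{b+1}=v^b\Delta v+bv^{b-1}\norm{\nabla v}^2.$$
Applying \eqref{eq:cut} with $\Phi=v^{b+1}$ gives
$$b\int v^{b-1}\norm{\nabla v}^2\leq\int v^b|\Delta v|=\int g^{1-1/p}|\Delta v|\leq\norm{\Delta v}_p.$$
Hence $J(g)\lesssim L$, and so $J^*(f)\lesssim L$.

Together with \eqref{eq:IL} and Theorem~\ref{thm:upper}, this bounds the expected error by a constant times $k^{-1/2}+L(k/N)^{s/d}$ on every class in (c). Take $k$ to be the integer in $[3,N]$ closest to $(N/L^{d/s})^{2s/(d+2s)}$, and recall that the error never exceeds $1+3^d$.

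\textbf{Part (c), lower bound.} This is the standard construction \cite{tsy}. Fix a closed cube on which $f_0$ is positive, and a nonzero smooth function $\phi$ with integral zero, supported inside the unit cube. Divide the fixed cube into cubes of side $t$ with corners $\mathbf a_j$. For signs $\sigma_j\in\{-1,1\}$, let
$$f_\sigma(\x)=f_0(\x)+\epsilon\sum_j\sigma_j\phi\left(\frac{\x-\mathbf a_j}t\right).$$
If $\epsilon$ is below a constant, then $f_\sigma$ is a pdf that is bounded away from zero on the cube. Hence $\lVert\nabla^sf_\sigma^\theta\rVert_p\lesssim 1+\epsilon t^{-s}$, and $J(f_\sigma)\lesssim 1+\epsilon t^{-2}$ if $d\geq3$. For $L\geq L_0$, we can thus choose $t\asymp(\epsilon/L)^{1/s}$ such that every $f_\sigma$ lies in the class.

Changing one sign moves the pdf by $\asymp\epsilon t^d$ in $\ell_1$, and by $\lesssim\epsilon^2t^d$ in squared Hellinger distance. By Assouad's lemma \cite[Section 2.7]{tsy}, the minimax risk is $\gtrsim\epsilon$ provided that $N\epsilon^2t^d\lesssim 1$. This condition holds when $\epsilon$ is a small constant times $\min\{1,L^{d/(d+2s)}N^{-s/(d+2s)}\}$.

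\section{Proof of Proposition~\ref{prop:kde}}\label{app:kde}

With $f_0$ as in Appendix~\ref{app:minimax}, let
$$f(\x)=\sum_{j\geq 1}2^{-j}t_j^{-d}f_0\left(\frac{\x-\mathbf a_j}{t_j}\right),$$
in which $t_1=1$, $t_j\geq 1$, and the supports of the terms are disjoint. By scale invariance, $\lVert\nabla^sf^\theta\rVert_p^p=\lVert\nabla^sf_0^\theta\rVert_p^p\sum_j2^{-j\theta p}$ whenever $\theta=1/p-s/d>0$. Similarly, $J(f)=J(f_0)\sum_j2^{-j(1-2/d)}$ if $d\geq3$. Neither value depends on the $t_j$.

Choose $h_0$ such that $h_0^{-d}\norm{K}_\infty\leq\norm{f_0}_\infty/4$.

Case 1: $h\geq h_0$. Then $|\hat f_{K,h}|\leq\norm{f_0}_\infty/4$ everywhere, so the error on the first component is at least a positive constant.

Case 2: $h<h_0$. The estimate vanishes outside a set of volume $Nv_dh_0^d$. If $t_j^d\geq 2Nv_dh_0^d\norm{f_0}_\infty$, this set contains at most half of the mass of component $j$. The error is then at least $2^{-j-1}$.

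Take increasing integers $N_j$ such that $\epsilon_N\leq 2^{-j-2}$ for all $N\geq N_j$. For $j\geq 2$, choose $t_j\geq 1$ with $t_j^d\geq 2N_jv_dh_0^d\norm{f_0}_\infty$. If $N_j\leq N<N_{j+1}$, then in Case 2, component $j+1$ gives an error of at least $2^{-j-2}\geq\epsilon_N$. The constant in Case 1 exceeds $\epsilon_N$ for large $N$, which proves the proposition.

\end{document}
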